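# The exact convergence order of Anderson acceleration for linearly converging iterations of low rank (and for those converging quadratically)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evans, Pollock, Rebholz and Xiao bounded each residual of Anderson acceleration (AA) by a first-order term, scaled by the optimization gain, plus quadratic terms. Their bound is one-sided, assumes control of the optimization coefficients, and leaves the gain undetermined. For two classes of generic analytic maps we replace it by two-sided asymptotics that assume nothing about the computed iterates. The results hold at every depth $m$, for a set of initial guesses of density one at the fixed point. If the Jacobian there has rank $m$ and the dimension exceeds $2m$, then unmodified AA converges superlinearly, even when the map is not contractive. Its exact order is the root $\lambda>1$ of $\lambda^m(\lambda-1)(\lambda^{m+1}+1)=1$, and the gain is the residual norm to the power $\lambda-1+o(1)$. If the underlying iteration has order $p\ge2$, then AA started with $m$ plain steps has the strictly smaller exact order given by $\lambda^m(\lambda-1)=p-1$.

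## 1 Introduction

Anderson acceleration [1] forms each new approximation to a fixed point of $g$ from the last $m+1$ values of $g$, with weights that minimize the corresponding combination of residuals. It is a standard tool for nonlinear systems. See [14] for applications and for its relation to GMRES.

Toth and Kelley [13] proved local convergence when the weights stay bounded. Evans, Pollock, Rebholz and Xiao [3] then identified the mechanism of acceleration. For a $C^2$ contraction with constant $\kappa$, the undamped form of their main estimate is

$$\|w_{k+1}\|\le\theta_k\kappa\|w_k\|+\sum_{j=0}^m O(\|w_{k-j}\|^2),\tag{1.1}$$

where $w_k$ is the residual and $\theta_k\le1$ is the gain of the optimization step. They assume that the weights are bounded and that certain of them stay away from zero. Pollock and Rebholz [8] reduced the remainder to $\sum_jO(\|w_k\|\|w_{k-j}\|)$, assuming instead that the residual differences are uniformly linearly independent. Neither result says how small $\theta_k$ is.

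Strictly improved linear factors have since been proved for affine maps, and for nonlinear maps with constrained weights, by Garner, Lerman and Zhang [4] and by Lerman and Zhang [5]. Quartz, Liu and De Sterck [10] obtained an improved factor for the unconstrained nonlinear method with $m=1$. They also showed that AA can diverge on smooth contractions when $m\ge2$.

Our aim is to find the true size of the terms in (1.1) with no hypothesis on the weights or on independence. The first result, Theorem 4.1, concerns generic maps whose Jacobian $A=g'(x^*)$ has rank $m$, in any dimension $n>2m$. Plain iteration is then typically linear at best. For AA we prove

$$w_{k+1}=Aw_k^\alpha+o(\|w_{k+1}\|),\qquad \theta_k=\|w_k\|^{\lambda-1+o(1)},\qquad \lambda^m(\lambda-1)(\lambda^{m+1}+1)=1,$$

where $w_k^\alpha$ is the optimized residual. Thus the remainder in (1.1) can be absorbed into the first term, the gain is known in advance, and convergence is superlinear with an order independent of $n$. To our knowledge this order is new, even for $m=1$.

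The second result, Theorem 4.2, concerns the other conclusion drawn in [3], that AA typically slows a quadratically converging method. Upper bounds on the residuals of Newton–Anderson iterations appear in [9, 15], and Rebholz and Xiao [12] derived from such bounds the order given by $\lambda^{m+1}=\lambda^m+1$. This number is classical for the multivariate secant method under a general position hypothesis [7, §11.3], and exact orders are known for the scalar secant method [11]. A proof of slowdown, however, needs a lower bound on the residuals. We prove matching upper and lower bounds for every depth $m\le n$ and every underlying order $p$.

These conclusions are stronger than (1.1), but they cover fewer maps and exclude a small set of initial guesses. The difficulty is that the least-squares problems can come arbitrarily close to singularity. We let the initial guess move on a complex line and record all near-singularities in one subharmonic function. The summability condition and the exclusion of parameters follow the pattern of the Brjuno and KAM treatments of small divisors. The measure estimates are the classical ones of Cartan and Remez.

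Section 2 states the algorithm and the setting. Section 3 contains the technical results, and §4 the two theorems. Examples are given in §5.

## 2 Anderson acceleration

Let $X=\mathbb R^n$ with the Euclidean inner product, and let $f(x)=g(x)-x$. Fix $m\ge1$ and write $M=m+1$.

**Algorithm 2.1 (undamped Anderson iteration).** Choose $x_0$. For $k=0,1,\dots$, set $m_k=\min\{k,m\}$ and do the following.

a. Compute $w_{k+1}=f(x_k)$.

b. Find $\alpha_{k-m_k},\dots,\alpha_k$, with sum one, minimizing the norm of $w_{k+1}^\alpha=\sum_j\alpha_jw_{j+1}$.

c. Set $x_{k+1}=\sum_j\alpha_jg(x_j)$.

The gain is defined by $\|w_k^\alpha\|=\theta_k\|w_k\|$. The *delayed start*, used in [3, §5.3], takes $m_k=0$ for $k<m$ instead. The two starts coincide when $m=1$.

**Assumption 2.2.** The map $g$ is real analytic near $x^*$, and

$$g(x^*+x)=x^*+Ax+Q(x)+O(\|x\|^{p+1}),\tag{2.1}$$

where $I-A$ is invertible and $Q$ is a homogeneous polynomial map of degree $p\ge2$. One of the following holds.

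- **(L)** $p=2$, and the range of $A$ lies in a subspace $R$ of dimension $m$.
- **(S)** $A=0$. In this case we put $R=X$.

Let $P$ and $P^\perp$ be the orthogonal projections onto $R$ and $R^\perp$. Define $\lambda>1$ and $\sigma$ by

$$\begin{aligned}&\text{(L)}\quad\lambda^m(\lambda-1)(\lambda^M+1)=1,&&\sigma=2^{1/(2M)},\\&\text{(S)}\quad\lambda^m(\lambda-1)=p-1,&&\sigma=p^{1/M}.\end{aligned}\tag{2.2}$$

The iteration *converges with exact order* $\lambda$ if every minimizer is unique, $x_k\to x^*$, no residual vanishes, and $\lambda^{-k}\log\|w_k\|$ has a finite negative limit. In particular $\|w_{k+1}\|=\|w_k\|^{\lambda+o(1)}$. The errors, being comparable to the residuals, obey the same law.

A statement holds for *typical initial guesses* if, for almost every unit vector $d$, there is $\epsilon>0$ such that the set of $t\in(0,r)$ for which it fails at $x_0=x^*+td$ has measure $O(r^{1+\epsilon})$ as $r\to0$. By polar coordinates and dominated convergence, it then fails on a fraction $o(1)$ of the ball of radius $r$ about $x^*$.

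## 3 Technical preliminaries

We describe one step in scaled variables (§3.1), control all steps at once (§3.2), and analyze the initial steps in case (L) (§3.3). Take $x^*=0$. We extend $g$ holomorphically and $(\cdot,\cdot)$ bilinearly to $\mathbb C^n$, and use the Hermitian norm there.

Every complex root $z$ of the equation in (2.2) satisfies

$$\text{(L)}\quad z^{2M+m}=2z^m+z^{m-1}+\dots+1,\qquad\text{(S)}\quad z^M=z^m+p-1.\tag{3.1}$$

In case (L) this follows on multiplying by $1+z+\dots+z^m$. Dividing (3.1) by its left side and using the triangle inequality shows that $\lambda$ is a simple root and that all other roots have smaller modulus. Equation (3.1) also gives $\sigma<\lambda$.

### 3.1 Expansion of the residual

Label the residuals in a window $f_0,\dots,f_m$, oldest first. Let $\bar f=\sum\alpha_jf_j$, and let $f_+$ be the next residual. With $f^{-1}$ the local inverse of $f$, define

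$$b(w)=(A-I)f^{-1}(w)-w=B(w)+O(\|w\|^{p+1}),\qquad B(w)=-Q((A-I)^{-1}w).$$

Applying $A-I$ to $x_+=\sum\alpha_j(x_j+f_j)$ gives $(A-I)x_+=\zeta$, where

$$\zeta=A\bar f+\sum_j\alpha_jb(f_j),\qquad f_+=\zeta-B(\zeta)+O(\|\zeta\|^{p+1}).\tag{3.2}$$

Write $f_j=\rho_j\hat v_j$ and $\hat v_j=v_j+\tau_ju_j$, with scalars $\rho_j,\tau_j$ and vectors $v_j\in R$, $u_j\in R^\perp$. In case (S), $u_j=0$ and $\tau_j$ is absent. Put

$$z_j=\hat v_j-\frac{\rho_m}{\rho_j}\hat v_m\quad(j<m),\qquad z_m=\hat v_m,\qquad\alpha_j=c_j\frac{\rho_m}{\rho_j}.$$

The normal equations and the constraint become

$$\sum_{j<m}c_j(z_i,z_j)=-(z_i,z_m)\quad(i<m),\qquad c_m=1-\sum_{j<m}c_j\frac{\rho_m}{\rho_j}.\tag{3.3}$$

Define

$$G(z)=\det[(z_i,z_j)]_{i,j=0}^{m-1},\qquad N(z)=\det[(z_i,z_{j+1})]_{i,j=0}^{m-1},\qquad\Phi=GN.$$

By Cramer's rule, $c_0=(-1)^mN/G$. Also $\bar f=\rho_m(\bar v+\bar u)$, where $\bar v=\sum c_jv_j$ and $\bar u=\sum c_j\tau_ju_j$, and the normal equations say

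$$(Pz_i,\bar v)=-(P^\perp z_i,\bar u)\qquad(i<m).\tag{3.4}$$

The *ratios* of the window are $\rho_0$ and the $\rho_j/\rho_{j-1}$, together with $\tau_0$, $\rho_0/\tau_0$ and the $\tau_j/\tau_{j-1}$ in case (L). Let $\eta$ be their largest modulus. Define the model map

$$\text{(L)}\quad\mathcal F(v,u)=(Au,P^\perp B(v)),\qquad\text{(S)}\quad\mathcal F(v,0)=(B(v),0).$$

Since $p\ge2$, we can choose $0<r_1,r_2\le1/4$ so that $\mathcal F$ maps $\mathcal B=\{\|v\|\le r_1,\ \|u\|\le r_2\}$ into $\frac12\mathcal B$.

**Lemma 3.1.** Suppose that all $(v_j,u_j)$ lie in $\mathcal B$ and that $\eta\le1$. Then $|\Phi|\le\|\hat v_m\|\le1$. There is a constant $\eta_0>0$ such that, if also $\Phi\ne0$ and $\eta':=\eta/|\Phi|<\eta_0$, then $|\Phi|\le|c_0|\le|\Phi|^{-1}$, $|\alpha_j|\le\eta'$ for $j<m$, and $f_+=\rho_+(v_++\tau_+u_+)$ with

$$\text{(L)}\quad\rho_+=c_0\tau_0\rho_m,\quad\tau_+=\rho_0/\tau_0,\qquad\text{(S)}\quad\rho_+=c_0\rho_0^{p-1}\rho_m,\tag{3.5}$$

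$$(v_+,u_+)=\mathcal F(v_0,u_0)+O(\eta')\in\mathcal B.\tag{3.6}$$

In case (L), moreover, $\bar f=\rho_+(u_0+O(\eta'))$. The quantities $\Phi,c_0,v_+,u_+$ are holomorphic in the vectors and the ratios, including where the ratios vanish.

*Proof.* All $\|z_j\|\le1$. By the Cauchy–Binet formula and the Cauchy–Schwarz and Hadamard inequalities, every determinant in Cramer's rule for (3.3) has modulus at most one, and $|N|\le\|z_m\|$. Hence $|G|,|N|\ge|\Phi|$. The bounds on $\Phi$, $c_0$ and $\alpha_j$ follow, as does $|c_j/c_0|\le2/|\Phi|$ for all $j\le m$. The oldest term therefore dominates:

$$\sum_j\alpha_jb(f_j)=\rho_m\sum_jc_j\rho_j^{p-1}\big(B(\hat v_j)+O(|\rho_j|)\big)=c_0\rho_0^{p-1}\rho_m\big(B(v_0)+O(\eta')\big).\tag{3.7}$$

In case (S), (3.6) follows from (3.2) and $|\rho_+|\le\eta$.

In case (L), the same reasoning gives $\bar u=c_0\tau_0(u_0+O(\eta'))$. The system (3.4) for $\bar v\in R$ is square. The square of its determinant is $G+O(\eta)$, so its inverse is $O(1/|\Phi|)$. Since $P^\perp z_i=O(\eta)$, we get $\bar v=c_0\tau_0O(\eta')$, which proves the formula for $\bar f$.

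Now $A\bar f$ lies in $R$, and the prefactor in (3.7) is $\rho_+\tau_+$. Also $f_+-\zeta=O(|\rho_+|^2)$, with $|\rho_+/\tau_+|=|c_0\tau_0^2\rho_m/\rho_0|\le\eta$. Projecting (3.2) onto $R$ and $R^\perp$ gives (3.6).

In both cases $(v_+,u_+)\in\mathcal B$ if $\eta_0$ is small. Once the displayed prefactors are cancelled, the scale factors occur only through products of ratios. This proves holomorphy. ∎

### 3.2 Excluding nearly singular windows

The first of our two measure estimates is a form of Cartan's estimate; compare [6, Lecture 11].

**Lemma 3.2.** Let $h\le0$ be subharmonic in $|t|<r$, with $h(0)\ge-S$ for some $S>0$. Then the set of real $t\in[-r/2,r/2]$ with $h(t)\le-T$ has measure at most $8re^{-T/(8S)}$.

*Proof.* Scale to $r=1$. By the Riesz representation, $-h$ is a nonnegative harmonic function plus the Green potential of a positive measure $\nu$. The mass of $\nu$ in $|y|<3/4$ is at most $S/\log(4/3)\le4S$. Harnack's inequality, applied to the remaining terms, gives

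$$-h(t)\le5S+\int_{|y|<3/4}\log\frac2{|t-y|}\,d\nu(y)\qquad(|t|\le1/2).$$

By Jensen's inequality,

$$\int_{-1/2}^{1/2}e^{-h/(8S)}\,dt\le e^{5/8}\sup_y\int_{-1/2}^{1/2}\Big(\frac2{|t-y|}\Big)^{1/2}dt=4e^{5/8}<8.$$

Markov's inequality finishes the proof. ∎

Write $\log^-y=\max\{0,-\log y\}$.

**Lemma 3.3.** Let $\psi_k$ be real polynomials on $\mathbb R^l$ with $\deg\psi_k\le C\sigma^k$ and $\sup_{[-1,1]^l}|\psi_k|\ge e^{-C\sigma^k}$. Then $\sum_k\lambda^{-k}\log^-|\psi_k|<\infty$ almost everywhere. For nonzero polynomials with integer coefficients, the degree bound alone suffices.

*Proof.* The Remez inequality of Brudnyi and Ganzburg [2] states that, for a convex body $V\subset\mathbb R^l$ and a subset $E$ of positive measure,

$$\sup_V|\psi|\le(4l|V|/|E|)^{\deg\psi}\sup_E|\psi|.\tag{3.8}$$

Thus $|\psi|\le e^{-y}\sup_V|\psi|$ on a subset of $V$ of measure at most $4l|V|e^{-y/\deg\psi}$. Integrating in $y$ gives $\int_V\log^-|\psi_k|=O(\sigma^k)$ for every cube $V\supset[-1,1]^l$. Since $\sigma<\lambda$, the series is integrable over $V$.

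For the last statement, Bernstein's inequality and Cauchy's estimate in each variable bound every coefficient of $\psi$ by $(1+\sqrt2)^{l\deg\psi}\sup_{[-1,1]^l}|\psi|$. ∎

Now consider a window depending on a parameter,

$$f_j(t)=t^{s_j}\big(v_j(t)+t^{q_j}u_j(t)\big),\qquad0\le j\le m,\tag{3.9}$$

with integer exponents, where $v_j,u_j$ are holomorphic near $0$ and real for real $t$. Continue the exponents by the recurrence corresponding to (3.5):

$$\begin{aligned}&\text{(L)}\quad s_{k+M}=s_{k+m}+q_k,\qquad q_{k+M}=s_k-q_k,\\&\text{(S)}\quad s_{k+M}=s_{k+m}+(p-1)s_k.\end{aligned}\tag{3.10}$$

Call the window *regular* if these sequences are positive and strictly increasing. Its *model orbit* starts from $(v_j^0,u_j^0)=(v_j(0),u_j(0))$ and continues by $(v_{k+M}^0,u_{k+M}^0)=\mathcal F(v_k^0,u_k^0)$. Put $\Phi_k^0=\Phi(v_k^0,\dots,v_{k+m}^0)$. The window is *admissible* if

$$\sum_k\lambda^{-k}\log^-|\Phi_k^0|<\infty.\tag{3.11}$$

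The $k$th model vectors are homogeneous of degree $O(\sigma^k)$ in the initial ones. Multiplying the initial vectors by a nonzero constant therefore changes $\log|\Phi_k^0|$ by $O(\sigma^k)$, and preserves (3.11).

**Proposition 3.4.** Let the window (3.9) be regular and admissible. There is $\epsilon>0$ such that, for all $t\in(-r,r)$ outside a set of measure $O(r^{1+\epsilon})$, the iteration continued from this window converges with exact order $\lambda$, and its weights tend to $(0,\dots,0,1)$. In case (L), also

$$w_{k+1}=Aw_k^\alpha+o(\|w_{k+1}\|),\qquad\theta_k=\|w_k\|^{\lambda-1+o(1)}.\tag{3.12}$$

*Proof.* Divide the initial vectors by a large constant, absorbed into the $\rho_j$, so that they lie in $\mathcal B$ for small $|t|$.

*Size of the ratios.* Let $J$ be the matrix that advances a window of exponents by (3.10). Its characteristic equation is the one in (2.2), so $\lambda^{-k}J^k$ converges. The exponents of $t$ in the ratios form positive sequences obeying the recurrence with characteristic equation (3.1). That recurrence has nonnegative coefficients. By induction, these exponents are at least $c\lambda^k$ in window $k$, for some $c>0$.

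Suppose that Lemma 3.1 has applied to windows $0,\dots,k-1$ at a complex $t$ with $|t|<r$. Let $\Phi_j(t)$ be the value of $\Phi$ in window $j$, and set

$$S_k(t)=\sum_{j<k}\lambda^{-j}\log\frac1{|\Phi_j(t)|}.$$

Let $\ell_k$ be the vector with entries $\log|t^{-s_j}\rho_j|$ and, in case (L), $\log|t^{-q_j}\tau_j|$, for $k\le j\le k+m$. By (3.5) and the bounds on $c_0$,

$$\|\ell_{j+1}-J\ell_j\|\le\log(1/|\Phi_j|).\tag{3.13}$$

Hence $\|\ell_k\|\le C\lambda^k(1+S_k)$, and the largest ratio in window $k$ satisfies

$$\log\eta_k\le\lambda^k\big(c\log r+C_1(1+S_k)\big).$$

Put $T=c\log(1/r)/(2C_1+2)$, and take $r$ so small that $T\ge1$ and $e^{-T}<\eta_0$. Then

$$S_k<T\quad\Longrightarrow\quad\eta_k\le e^{-2T\lambda^k}.\tag{3.14}$$

*The excluded set.* Let $U_0=\{|t|<r\}$ and $U_{k+1}=\{t\in U_k:S_{k+1}(t)<T\}$. Assume inductively that the vectors and ratios of window $k$ are holomorphic on the open set $U_k$, with vectors in $\mathcal B$. By (3.14), $\Phi_k$ is holomorphic and bounded by one there. On $U_{k+1}$ we have $|\Phi_k|>e^{-T\lambda^k}$, and so

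$$\eta_k/|\Phi_k|\le e^{-T\lambda^k}<\eta_0.\tag{3.15}$$

Lemma 3.1 continues the induction.

At $t=0$ all ratios vanish, so the vectors follow the model orbit and $\Phi_k(0)=\Phi_k^0$. By (3.11), $S_k(0)\le S$ for a constant $S>0$ independent of $k$ and $r$. Decrease $r$ so that $T>S$.

Define $h_k=-S_k$ on $U_k$, and $h_k=-T$ on the rest of $U_0$. On $U_k$,

$$h_{k+1}=\max\{h_k+\lambda^{-k}\log|\Phi_k|,\,-T\},$$

and $-T\le h_{k+1}\le h_k$ everywhere. By induction $h_{k+1}$ is continuous on $U_0$ and subharmonic on $U_k$. At all other points it takes its minimum value, so the sub-mean inequality holds there too. Thus each $h_k$ is subharmonic on $U_0$.

The decreasing limit $h$ is subharmonic, with $h(0)\ge-S$. By Lemma 3.2, the real points $|t|\le r/2$ with $h(t)=-T$ have measure at most $8re^{-T/(8S)}=O(r^{1+\epsilon})$.

*Asymptotics.* Fix a real $t\ne0$ with $h(t)>-T$. Lemma 3.1 applies at every step, and every minimizer is unique because $G\ne0$. The weights converge as stated by (3.15).

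Since $S_k(t)$ is bounded, (3.13) and dominated convergence show that $\lambda^{-k}\ell_k$ converges. So does $\lambda^{-k}s_k$. Hence $\lambda^{-k}\log|\rho_k|$ has a finite limit, which is at most $-2T$ by (3.14). Furthermore,

$$|\Phi_{k-m}|\,|\rho_k|\le\|f_k\|\le|\rho_k|,\qquad\log|\Phi_k|=o(\lambda^k).$$

This proves that the exact order is $\lambda$.

In case (L), Lemma 3.1 gives $\|f_+-A\bar f\|\le C|\rho_+|e^{-T\lambda^k}$, while $\|f_+\|\ge|\rho_+|e^{-o(\lambda^k)}$. This is the first part of (3.12). It also yields $\|f_+\|\le2\|A\|\|\bar f\|\le C|\rho_+|$ for large $k$. Thus $\|w_k^\alpha\|=\|w_{k+1}\|^{1+o(1)}$, which gives the second part. ∎

### 3.3 The initial steps in case (L)

Let $x_0=td$ and $\xi=(A-I)d$. The first windows are not regular, so we follow them by expanding in $t$. In this subsection the vectors $v_j(0)$ and $u_j(0)$ in (3.9) are allowed to vanish.

Take a window (3.9) with nondecreasing $s_j$, and put $q_*=\min_jq_j$. Use §3.1 with $\rho_j=t^{s_j}$ and $\tau_j=t^{q_j}$. (The first $m$ windows are shorter and have $q_*=0$.) Call the step *nondegenerate* if $G\ne0$ at $t=0$. The $c_j$ are then holomorphic. If also $q_*>0$, then (3.4) gives $\bar v=O(t^{2q_*})$. By (3.2), $f_+$ has the form (3.9) with

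$$s_+=s_m+q_*,\qquad q_+=s_0-q_*,\tag{3.16}$$

provided that $q_+\ge0$. With $Y=\sum_{s_j=s_0}c_jB(\hat v_j)$, the values at $t=0$ satisfy

$$v_+=\begin{cases}A\sum_jc_j\hat v_j,&q_*=0,\\ A\sum_{q_j=q_*}c_ju_j,&q_*>0,\end{cases}\qquad u_+=P^\perp Y,\tag{3.17}$$

with two modifications. If $q_+=0$, then $PY$ is added to $v_+$. If $s_+=s_0$, then $P^\perp B(v_+)$ is subtracted from $u_+$. These values depend only on $(A,B,\xi)$. In orthonormal coordinates adapted to $R$, they are rational functions of $(A,B,\xi)$ over $\mathbb Q$.

The first residual has $(s,q)=(1,0)$, and the next $M$ have $(1,1)$. The following one has $(2,0)$, and we write it as $t^2\omega+O(t^3)$. Renumber the later residuals $1,2,\dots$ and group them in blocks of length $M$. By (3.16), the $j$th member of each of the first four blocks has these exponents.

| block | $s$ | $q$ |
|---|---|---|
| 1 | $2$ | $1$ for $j\le m$, and $2$ for $j=M$ |
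| 2 | $2+j$ | $1$ |
| 3 | $M+2+j$ | $j+1$ |
| 4 | $2M+2+j(j+3)/2$ | $M+1$ |

As long as $q$ is nondecreasing from block 2 onward, (3.16) agrees with (3.10), and

$$q_{k+2M}=q_k+s_{k+M}-s_k=2q_k+q_{k-1}+\dots+q_{k-m}\qquad(k\ge2M).$$

The increments of $q$ obey the same recurrence, so $q$ does remain nondecreasing. The increments are $j+1$ in block 5, $M-j$ in block 6, and positive afterwards. Hence block 7 is a regular window if the preceding steps are nondegenerate.

It remains to show that no step is degenerate for all $(A,B,\xi)$. Once the window reaches block 1, neither modification of (3.17) occurs. The recursion then involves only the vectors $v_k$ and $Au_k$ and the quadratic map

$$K=AP^\perp B|_R:R\to R.$$

The vector $u_M$ is never used. We first find data for block 1 that keep all later steps nondegenerate, and then show that the algorithm comes arbitrarily close to producing them.

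**Lemma 3.5.** Let $a_1,\dots,a_m$ be a basis of $R$, and let $\chi\notin\{0,1\}$ and $\Lambda\ne0$. Reading the subscripts of $a$ and $\mu$ modulo $m$, suppose that

$$v_j=\Lambda a_j,\quad Au_j=\Lambda\gamma_ja_{j+1},\quad K(a_j)=\mu_ja_{j+2}\quad(1\le j\le m),\qquad v_M=\Lambda\chi a_1.\tag{3.18}$$

For $(\gamma_j,\Lambda\mu_j)_{j\le m}$ in a dense open subset of $\mathbb R^{2m}$, all later steps are nondegenerate.

*Proof.* We claim that $v_k=\nu_ka_k$ and, for $k\ne M$, that $Au_k=\nu_k\gamma_ka_{k+1}$. If this holds in a window with nonzero $\nu$'s, then the step is nondegenerate. The oldest and newest $v$ are parallel, so only they have nonzero coefficients. These coefficients are $-\nu_k/\nu_{k-m}$ and $1$, both divided by $1-\chi$ when $k=M$. Thus (3.17) propagates the claim, with

$$\nu_{k+1}=D_k\nu_k,\qquad\gamma_{k+1}=-\mu_k\nu_{k-m}/D_k,$$

as long as $D_k\ne0$. From the exponents above, $D_M=-\gamma_1/(1-\chi)$ and $D_{2M-1}=\gamma_{2M-1}$. We have $D_k=\gamma_k-\gamma_{k-m}$ for

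$$M<k\le2M-2,\qquad k\in\{2M,\,4M-1,\,4M\},\qquad\text{and }k=6M\text{ if }m=1.$$

Otherwise $D_k=-\gamma_{k-m}$. It suffices to show that these finitely many differences are nonzero rational functions of the parameters.

Take $\Lambda=1$ and all $\mu_j=\mu$. Choose $\gamma_1,\dots,\gamma_m$ successively so that $D_M=\dots=D_{2M-2}=1$. Block 2 then has $\nu=(\chi,\dots,\chi,-\mu\chi)$ and $\gamma=(-\mu,\dots,-\mu,\chi)$, so $D_{2M}=\mu+\chi$. The recursion gives the following orders of vanishing at $\mu=-\chi$.

| block | orders of $\nu$ | orders of $\gamma$ |
|---|---|---|
| 3 | $(1,\dots,1)$ | $(-1,0,\dots,0)$ |
| 4 | $(0,\dots,0)$ | $(2,1,\dots,1)$ |
| 5, for $m=1$ | $(1,2)$ | $(-1,-1)$ |
| 6, for $m=1$ | $(1,0)$ | $(2,3)$ |

In each remaining difference the two terms have different orders, so they do not cancel. ∎

**Lemma 3.6.** Let $n>2m$. For every $k$ there is a real triple $(A,B,\xi)$ for which the first $k$ steps are nondegenerate.

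*Proof. Step 1: the choice of $A$ and $\xi$.* Let $\varepsilon,\delta>0$ be small. Take orthonormal vectors $\xi,o_1,\dots,o_m$, and put $e_j=o_j+\sqrt\varepsilon\,j\xi$ for $1\le j\le m$. Read the subscripts of $e$ and $o$ modulo $m$. After a rotation, the $e_j$ span $R$.

For $0\le j\le m$, put $y_j=\delta^{j+2}e_j$, and let $\bar y_j$ be the point of least norm in the affine hull of $\xi,y_0,\dots,y_{j-1}$. Then $\bar y_0=\xi$, and $\bar y_j=\delta^{j+1}(o_{j-1}+O(\delta))$ for $j\ge1$. These vectors are independent, so we may define $A\bar y_j=y_j$. On their span, $A/\delta$ is analytic in $(\sqrt\varepsilon,\delta)$, and at $\delta=0$ it sends each $e_j$ to $e_{j+1}$.

Since $n>2m$, we can extend $A$ so that $A(R^\perp)=R$. It then has a nonzero kernel in $R^\perp$.

By construction the first $M+1$ residuals have leading vectors $\xi,y_0,\dots,y_m$, and the steps up to the one producing $\omega$ are nondegenerate. As $y_m=\delta^my_0$, that last step has $Y=-\delta^{-m}B(y_m)$.

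*Step 2: the basis $a_1,\dots,a_m$.* Start from $a_1\in R$ near $e_1$. For $1\le j\le m$, let $\bar a_j$ be the point of least norm in

$$\operatorname{aff}(a_1,\dots,a_j)+\operatorname{span}(e_{j+1},\dots,e_m),\tag{3.19}$$

and put $a_{j+1}=A\bar a_j$ for $j<m$. Let $\pi_j$, for $j<m$, be the coefficient of $e_{j+1}$ in this representation of $\bar a_j$. The vectors $\delta^{1-j}a_j$ and $\delta^{-m}A\bar a_m$ are analytic in $(\sqrt\varepsilon,\delta,a_1)$, and at $(0,0,e_1)$ they equal $e_j$ and $e_1$. In particular the $a_j$ form a basis. Denoting dual bases by stars, we claim that the parameters can be chosen so that

$$\begin{gathered}A\bar a_m=\chi a_1\ \text{ with }0<\chi<1,\qquad\pi_j\ne0\quad(j<m),\\ a_1^*(e_j)\ne0\quad(2\le j\le m),\qquad e_1^*(a_m)\ne0,\qquad a_m^*(e_1)\ne0.\end{gathered}\tag{3.20}$$

For $m=1$ this is immediate, so let $m\ge2$. Write the direction of $a_j$ as $e_j+\sum_{i\ne j}\phi_{ij}e_i$. Let column $m+1$ of $\phi$ describe $A\bar a_m$ in the same way, with row indices modulo $m$. At $\delta=0$, the direction of $\bar a_j$ is orthogonal to those of $a_i$ for $i<j$, and to $e_i$ for $i>j$. Since $(e_i,e_j)=\varepsilon ij$ for $i\ne j$, to first order in $(\varepsilon,\phi)$ we have

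$$\phi_{i+1,j+1}=\begin{cases}-\varepsilon ij,&1\le j<i\le m,\\-\varepsilon ij-\phi_{ji},&1\le i<j\le m.\end{cases}\tag{3.21}$$

Column $m+1$ depends on column 1 only through $\phi_{2,m+1}=-\varepsilon m-\phi_{m1}$. The linear part of this dependence does not have the eigenvalue one. The implicit function theorem therefore gives, for all small $\varepsilon$ and $\delta$, a choice of $a_1$ for which the two columns agree exactly. Then $A\bar a_m=\chi a_1$ with $\chi/\delta^m$ close to one.

For this solution, at $\delta=0$ and to first order in $\varepsilon$, the rescaled coefficient $-\delta^{1-j}\pi_j$ equals $\pi_j':=\varepsilon j(j+1)+\phi_{j+1,j}$. From (3.21),

$$\phi_{1j}=-\varepsilon m(j-1)\quad(2\le j\le m),\qquad\pi_j'=2j\varepsilon\quad(2\le j<m),\qquad\phi_{m1}=-\pi_{m-1}'.$$

Also $\pi_1'=m\varepsilon$ if $m\ge3$, and $\pi_1'=\varepsilon$ if $m=2$. None of these vanishes. To first order $e_i^*(a_j)$ and $a_i^*(e_j)$ are nonzero multiples of $\phi_{ij}$ for $i\ne j$. Fixing a small $\varepsilon$, and then a small $\delta$, proves (3.20).

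*Step 3: the choice of $B$.* Because $A(R^\perp)=R$, any quadratic map $K$ can be realized by a choice of $P^\perp B$. Adding to $B(w)$ a large multiple of $(w,w)e$, with $0\ne e\in R^\perp\cap\ker A$, makes $\|P^\perp\omega\|$ arbitrarily large without changing $K$. After that, $P\omega$ can be prescribed by the choice of $PB(y_m)$.

Let $\|P^\perp\omega\|\to\infty$, with $K$ and $P\omega$ fixed. By (3.17), the first member of block 1 has

$$v_1=AP^\perp\omega=-\delta^{-m}K(y_m),\qquad Au_1=-\sum_{i=1}^my_i^*(P\omega)K(y_i),\tag{3.22}$$

where the $y_i^*$ are dual to $y_1,\dots,y_m$. Suppose that $v_1=\Lambda a_1$ with $\Lambda\ne0$. In the next $m$ steps the coefficient of $\omega$ tends to zero while $A\omega$ stays fixed. These steps are eventually nondegenerate, and their least-squares problems tend to (3.19) multiplied by $\Lambda$. In the limit, $v_j=\Lambda a_j$ for $j\le m$, $v_M=\Lambda\chi a_1$, and

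$$Au_j=\Lambda\sum_{i=j}^mC_{ji}K(e_i)\qquad(2\le j\le m).\tag{3.23}$$

The constants $C_{ji}$ do not depend on $K$, and $C_{jj}\ne0$ because $\pi_{j-1}\ne0$.

We now realize (3.18) for any nonzero $\gamma_j,\mu_j$. First let $m\ge2$. A quadratic form can take arbitrary values at $a_1,\dots,a_m,e_2,\dots,e_m$. Indeed, the forms $(a_i^*)^2$ adjust the values at the $a_i$. The forms $a_1^*a_i^*$, $i\ge2$, vanish at every $a_j$. Their matrix of values at $e_2,\dots,e_m$ is invertible, by (3.20) and because the rescaled $a_i$ are close to the $e_i$.

So we may prescribe $K(a_j)=\mu_ja_{j+2}$, and prescribe $K(e_2),\dots,K(e_m)$ so that (3.23) reads $Au_j=\Lambda\gamma_ja_{j+1}$. These last $m-1$ values span $\ker a_2^*$. By (3.20), we may therefore take the component $a_2^*\circ K$ to be a nonzero multiple of $a_m^*e_1^*$, and this form does not vanish at $e_1$. Hence $K(e_1),\dots,K(e_m)$ is a basis. By (3.22), a choice of $P\omega$ then gives $Au_1=\Lambda\gamma_1a_2$.

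Finally, $K(e_m)$ is a fixed nonzero multiple of $\gamma_ma_1$. So $v_1=\Lambda a_1$, as we supposed, with $\Lambda$ a fixed nonzero multiple of $\gamma_m$. For $m=1$, take $K(a_1)=\mu_1a_1$. Then $\Lambda$ is a fixed nonzero multiple of $\mu_1$, and $Au_1$ is again free.

In both cases the parameters $(\gamma_j,\Lambda\mu_j)$ cover a nonempty open set, so they can be chosen as in Lemma 3.5. Any finite number of the later Gram determinants depend continuously on the data of block 1. They are therefore nonzero once $\|P^\perp\omega\|$ is large enough. ∎

## 4 Exact convergence orders

We begin with the case in which the first-order term of (1.1) dominates.

**Theorem 4.1 (Jacobian of rank $m$).** Let $m\ge1$ and $n>2m$, and let $R\subset\mathbb R^n$ be a subspace of dimension $m$. For Lebesgue almost every pair consisting of a linear map $A:\mathbb R^n\to R$ and a homogeneous quadratic map $Q:\mathbb R^n\to\mathbb R^n$, the following holds for every real analytic $g$ with the expansion (2.1).

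For typical initial guesses, Algorithm 2.1 converges with exact order $\lambda$, the root greater than one of

$$\lambda^m(\lambda-1)(\lambda^{m+1}+1)=1.$$

The weights tend to $(0,\dots,0,1)$, and

$$w_{k+1}=Aw_k^\alpha+o(\|w_{k+1}\|),\qquad\theta_k=\|w_k\|^{\lambda-1+o(1)}.$$

**Remark.** In particular $\|w_{k+1}\|\le(1+o(1))\,\theta_k\|A\|\,\|w_k\|$. This is (1.1) without the higher-order terms. No bound on $\|A\|$ is required, and the conditions that [3] imposes on the weights become conclusions for all large $k$.

*Proof.* For almost every $A$, the matrix $I-A$ is invertible, and then $(Q,d)\mapsto(B,\xi)$ is a linear isomorphism. By Fubini's theorem it suffices to treat almost every triple $(A,B,\xi)$.

By Lemma 3.6, the value of $G$ at $t=0$ in each step is a nonzero rational function of the triple. Outside a null set, every step is therefore nondegenerate, and block 7 is a regular window.

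From there on, (3.17) reads $(v_+,u_+)=c_0\mathcal F(v_0,u_0)$. Its vectors $v_k$ are thus multiples of the corresponding vectors of the model orbit. Hence any $m$ consecutive model vectors $v_k^0,\dots,v_{k+m-1}^0$ have a nonzero determinant $\Delta_k$ in $R$, and

$$\Phi_k^0=\Delta_k^3\Delta_{k+1}\ne0.$$

Multiply the leading vectors of block 7 by a common denominator. Outside a null set this does not affect (3.11). Each $\Phi_k^0$ becomes a nonzero polynomial in $(A,B,\xi)$ with integer coefficients. Its degree is $O(\sigma^k)$, since $v_{k+2M}^0=AP^\perp B(v_k^0)$. By Lemma 3.3, the window is admissible for almost every triple. This condition does not involve the higher Taylor coefficients of $g$. Proposition 3.4 completes the proof. ∎

When the Jacobian vanishes, the higher-order terms determine the rate instead. Write $Q^i$ for the $i$th iterate of $Q$.

**Theorem 4.2 (underlying iteration of order $p$).** Let $1\le m\le n$, and let $g$ satisfy Assumption 2.2 with $A=0$. Suppose that neither of the polynomials

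$$\det Q'(x),\qquad H(x)=\det\big[(Q^i(x),Q^{j+1}(x))\big]_{i,j=0}^{m-1}$$

vanishes identically. For typical initial guesses, Algorithm 2.1 with the delayed start converges with exact order $\lambda$, where $\lambda^m(\lambda-1)=p-1$ and $1<\lambda<p$. The weights tend to $(0,\dots,0,1)$, and

$$\|w_{k+1}\|=\|w_k\|\,\|w_{k-m}\|^{p-1+o(1)}.\tag{4.1}$$

**Remark.** The hypothesis holds if $Q$ raises each coordinate to the power $p$ and then permutes the first $m$ coordinates cyclically. It therefore excludes only a proper algebraic set of maps $Q$. For $p=2$, (4.1) shows that the largest higher-order term of [8] is attained, up to $o(1)$ in the exponent. The term $\|w_{k-m}\|^2$ in (1.1) is too large by a power.

*Proof.* For $x_0=td$ and $0\le j\le m$, the delayed start gives

$$f(x_j)=-t^{p^j}\big(Q^j(d)+O(t)\big).$$

This window is regular. Since $B(w)=-Q(-w)$, its model orbit is $v_{iM+j}^0=-Q^{i+j}(d)$ for $0\le j\le m$.

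Let $W(x)$ be the Gram determinant of $x,Q(x),\dots,Q^{m-1}(x)$. For $1\le j\le M$, the $m$ consecutive model vectors starting at index $iM+j$ are a permutation of $-Q^{i+1}(d),\dots,-Q^{i+m}(d)$. Consequently

$$|\Phi_{iM}^0|=|(WH)(Q^i(d))|,\qquad|\Phi_{iM+j}^0|=W(Q^{i+1}(d))^2\quad(1\le j\le m).$$

Both $WH$ and $W^2$ are nonzero polynomials, because $H(x)\ne0$ implies $W(x)\ne0$.

Let $V=[-1,1]^n$. Since $Q$ is homogeneous and $\det Q'\not\equiv0$, the set $Q(V)\cap V$ has positive measure. By (3.8), every polynomial $\psi$ satisfies

$$\sup_V|\psi\circ Q|\ge C^{-\deg\psi}\sup_V|\psi|.$$

Iterating gives $\sup_V|\psi\circ Q^i|\ge e^{-C'p^i}$ for $\psi=WH$ and $\psi=W^2$. Lemma 3.3 shows that the window is admissible for almost every $d$, and Proposition 3.4 applies. Formula (4.1) follows from $\lambda^{m+1}=\lambda^m+p-1$. Finally, $p^m(p-1)>p-1$ gives $\lambda<p$. ∎

## 5 Examples

The first few exact orders, rounded to three decimals, are as follows.

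| depth $m$ | 1 | 2 | 3 |
|---|---|---|---|
| Theorem 4.1 | 1.291 | 1.231 | 1.194 |
| Theorem 4.2, $p=2$ | 1.618 | 1.466 | 1.380 |

### 5.1 Newton's method with a low-rank error

Suppose that a coupling term of rank $m$ is left out of the Jacobian of a system $F(x)=0$. The iteration is then $g(x)=x-(F'(x)+E)^{-1}F(x)$, with $E$ of rank $m$ and $F'(x^*)+E$ invertible. Its Jacobian $g'(x^*)=(F'(x^*)+E)^{-1}E$ has rank $m$, so quadratic convergence is lost. If $F$ is analytic, $n>2m$, and $(A,Q)$ lies outside the null set of Theorem 4.1, then depth $m$ restores superlinear convergence for typical initial guesses.

### 5.2 Loss of uniform independence

Newton's method for the equations $x_i+x_i^2=0$ has $Q(x)=(x_1^2,\dots,x_n^2)$ at the origin. At a point with $m$ distinct positive coordinates and the others zero, $H$ is a product of two nonzero generalized Vandermonde determinants. Theorem 4.2 therefore applies.

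For almost every $d$, however, the directions of $Q^i(d)$ tend to a single coordinate axis. Up to sign, these are the limits as $t\to0$ of the directions of the residual differences. So for $m\ge2$, no constant in the independence hypothesis of [8] serves for all steps and all small $t$. The weaker condition (3.11) still holds.

## 6 Conclusion

We have determined the gain and the residual decay of Anderson acceleration for generic analytic maps whose Jacobian has rank equal to the depth. There the first-order term in the expansion of [3] is asymptotically exact, and a linear iteration becomes superlinear. We have also proved that AA lowers the order of a generic superlinear iteration, and found the resulting order. Neither result assumes anything about the weights or the conditioning of the least-squares problems.

The proofs do not cover other ranks, damping, or maps of finite smoothness. For $m\ge2$, whether Theorem 4.2 holds without the delayed start remains open.
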